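\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cx}{\mathcal X}
\newcommand{\cg}{\mathcal G}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\otos}{{1{:}s}}
\newcommand{\HS}{\mathrm{HS}}

\title{The Optimal Rate of Convergence to Normality\\ for Scrambled Geometric Net Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Mukherjee \cite{BM}, building on Loh \cite{Loh}, proved that the scrambled geometric net estimate of a smooth integral over a product of $s$ spaces is asymptotically normal. They obtained the rate $(\log\log n/\log n)^{1/2}$ for a truncated version of the estimate. We determine the optimal rate for the estimate itself. Its Kolmogorov distance to the normal law is $O(1/\log n)$ for $s=2$, $O(\log\log n/(\log n)^2)$ for $s=3$, and $O(1/(\log n)^2)$ for $s\ge4$. Faure nets attain each of these orders. The bounds come from an Edgeworth expansion that holds for all $(0,m,s)$-nets and all digital $(t,m,s)$-nets, with no eigenvalue condition on the partition of the domain.
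\end{abstract}

\section{Introduction}

Confidence intervals for randomized quadrature rules usually rest on a normal approximation. For plain Monte Carlo, the Berry--Esseen theorem says how good that approximation is. This paper answers the same question for scrambled nets.

We use the scrambled geometric nets of Basu and Owen \cite{BO}, which include Owen's scrambled nets on $[0,1]^s$ \cite{Owen95}. The domain is a product $\cx^\otos=\prod_{j=1}^s\cx^{(j)}$ of subsets of $\R^d$ of volume one. From $n=b^m$ random points $x_i$ one estimates
\[
\mu=\int_{\cx^\otos}f(x)\,dx\qquad\text{by}\qquad\hat\mu=\frac1n\sum_{i=1}^nf(x_i).
\]
The estimate is unbiased, and for smooth $f$ its variance $\sigma^2$ is $O(m^{s-1}n^{-1-2/d})$ \cite{BO}. Put
\[
W=\frac{\hat\mu-\mu}{\sigma},\qquad d_K(W)=\sup_{w\in\R}|\P(W\le w)-\Phi(w)|,
\]
where $\Phi$ is the standard normal distribution function. Its density is written $\varphi$.

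Loh \cite{Loh} showed that $d_K(W)\to0$ for $(0,m,s)$-nets on the cube. Basu and Mukherjee \cite{BM} extended this to geometric nets with $b\ge\max(s,d,2)$. Their theorem needs a matching lower bound on $\sigma^2$, which they derive from an eigenvalue condition on the partition. Their proof, by Stein's method, gives $d_K(\tilde W)=O((\log m/m)^{1/2})$ for a truncation $\tilde W$ with $\E(W-\tilde W)^2=O(\log m/m)$. They state no rate for $W$. Chebyshev's inequality turns their two estimates into $O((\log m/m)^{1/3})$, and we know of no better published bound for $s\ge2$.

Our main result is that the optimal rate is
\begin{equation}\label{eq:rho}
\rho_s(m)=\frac1{m^2}\sum_{k=1}^mk^{2-s}\asymp
\begin{cases}m^{-1},&s=2,\\ m^{-2}\log m,&s=3,\\ m^{-2},&s\ge4.\end{cases}
\end{equation}
We prove an Edgeworth expansion for $W$ whose only correction term is the kurtosis, and we show that the kurtosis is $O(\rho_s(m))$. For Faure nets and $f(x)=x_1\cdots x_s$ we prove the reverse inequality, so the rate cannot be improved even under the hypotheses of \cite{BM}. Along the way we show that the variance lower bound needs no eigenvalue condition.

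Section \ref{sec:main} states the results. Sections \ref{sec:back} and \ref{sec:multi} recall the construction and decompose the error. The three theorems are proved in Sections \ref{sec:var}, \ref{sec:rate} and \ref{sec:faure}, and Section \ref{sec:disc} discusses their scope. The supporting lemmas are proved in Appendices \ref{app:var}, \ref{app:mom} and \ref{app:bessel}.

Several other works are related to ours. He and Zhu \cite{HZ} proved a variance lower bound and a central limit theorem for $C^1$ integrands sampled along a Hilbert curve. This is an instance of $s=1$, where the summands are independent. Pan and Owen \cite{PO} bounded the skewness under linear scrambling, for which the error is not asymptotically normal. See \cite{Owen26} for a recent survey. The role of the fourth moment in limit theorems for multilinear forms goes back to de Jong \cite{dJ}, and forms on sparse index sets were studied by Blei and Janson \cite{BJ}. On a fixed Wiener chaos, the third and fourth cumulants give the exact rate of normal approximation \cite{BBNP,NP}. Those results do not apply to $W$, but they suggest the form of Theorem \ref{thm:rate}.

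\section{Main Results}\label{sec:main}

The integers $b\ge2$, $d,s\ge1$ and $t\ge0$ are fixed, and the points $x_i$ come from a $(t,m,s)$-net in base $b$ as in Section \ref{sec:back}. All statements are for sufficiently large $m$. The threshold on $m$ and the constants $c,C>0$ may depend on $b,d,s,t,f$, the domains and their splits. They do not depend on $m$ or on the net.

\subsection{Domains, integrands and nets}

Each $\cx^{(j)}$ is compact and has a recursive split satisfying the sphericity condition \eqref{eq:sph}. We assume that any $x,y\in\cx^{(j)}$ are joined within $\cx^{(j)}$ by a polygonal path of length at most $C\|x-y\|$. Convex sets have this property. So do the Sobol' extensible sets used in \cite{BM}. Such a set contains the axis-parallel box spanned by a fixed anchor and any of its points, so one can pass through the coordinatewise median of $x$, $y$ and the anchor.

For $u\subseteq\otos=\{1,\dots,s\}$, let $\nabla^uf$ be the tensor obtained by taking one gradient in $x_j$ for each $j\in u$. Derivatives at boundary points are taken relative to the domain.

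\begin{definition}
The class $\mathcal C_s$ consists of those $f$ for which every $\nabla^uf$ is continuous on $\cx^\otos$ and $\int\|\nabla^\otos f\|^2>0$.
\end{definition}

The class $\mathcal F_s$ of \cite{BM} is smaller. It requires every $\nabla^uf$ to be H\"older continuous and to have a nonzero integral.

\begin{definition}
A net is \emph{homogeneous} if any two $b$-adic boxes of the same shape that both meet the net contain equally many of its points.
\end{definition}

Every $(0,m,s)$-net is homogeneous, since an occupied box of volume $b^{-k}$ holds $\max(1,b^{m-k})$ points. Every digital net is homogeneous, since the occupied boxes of a given shape correspond to the cosets of a subspace. This includes the nets of Sobol', Faure and Niederreiter \cite{DP}.

\subsection{Order of the Variance}

\begin{theorem}\label{thm:var}
For $f\in\mathcal C_s$ and every $(t,m,s)$-net,
\[
c\,m^{s-1}n^{-1-2/d}\le\sigma^2\le C\,m^{s-1}n^{-1-2/d}.
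\]
\end{theorem}

The upper bound is that of \cite{BO}. The lower bound in \cite{BM} takes $t=0$ and assumes that the centroids of the $b$ children of each cell are spread out in all $d$ directions. As noted there, this fails for the base $2$ split of the disk, and that case is left open. Theorem \ref{thm:var} asks nothing of the split beyond sphericity.

\subsection{Rate of Convergence to Normality}

Let $\gamma=\E W^4-3$ be the excess kurtosis of $\hat\mu$.

\begin{theorem}\label{thm:rate}
Let $s\ge2$ and $f\in\mathcal C_s$, and let the $(t,m,s)$-net be homogeneous. Then
\begin{equation}\label{eq:cum}
|\E W^3|\le Cm^{-(s+3)/2},\qquad|\gamma|\le C\rho_s(m),
\end{equation}
and
\begin{equation}\label{eq:edge}
\sup_{w\in\R}\Bigl|\P(W\le w)-\Phi(w)+\frac{\gamma}{24}(w^3-3w)\varphi(w)\Bigr|\le C\rho_s(m)\,m^{-1/5}.
\end{equation}
In particular, $d_K(W)\le C\rho_s(m)$.
\end{theorem}

The case $s=1$ is elementary and has $d_K(W)\le Cn^{-1/2}$; see Remark \ref{rem:one}. The next theorem shows that Theorem \ref{thm:rate} is sharp for every $s\ge2$. Its integrand belongs to $\mathcal F_s$ and its nets have $t=0$.

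\begin{theorem}\label{thm:faure}
Let $s\ge2$ and let $b\ge s$ be prime. For $f(x)=x_1\cdots x_s$ on $[0,1]^s$ and the scrambled Faure net in base $b$,
\[
\gamma\ge c\rho_s(m)\qquad\text{and}\qquad d_K(W)\ge c\rho_s(m).
\]
\end{theorem}

Evaluating \eqref{eq:edge} at $\pm z$ gives the coverage error of the normal interval.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:rate}, uniformly in $z>0$,
\[
\P(|\hat\mu-\mu|\le z\sigma)=2\Phi(z)-1-\frac\gamma{12}(z^3-3z)\varphi(z)+O\bigl(\rho_s(m)m^{-1/5}\bigr).
\]
In the setting of Theorem \ref{thm:faure}, the nominal $95\%$ interval undercovers by an amount of exact order $\rho_s(m)$.
\end{corollary}

\section{Background on Geometric Nets and Scrambling}\label{sec:back}

We identify a point of the unit cube with its digits. Thus $a_i=(a_{i1},\dots,a_{is})$, where $a_{ij}=(a_{ijk})_{k\ge1}$ is a sequence in $\Z_b=\{0,\dots,b-1\}$. Integrals over digit sequences refer to the uniform measure. For $\lambda\in\N_0^s$, a \emph{box of depth $\lambda$} is obtained by prescribing the first $\lambda_j$ digits in each coordinate $j$. We write $|\lambda|=\sum_j\lambda_j$.

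The points $a_1,\dots,a_n$ form a \emph{$(t,m,s)$-net} if each box with $|\lambda|\le m-t$ contains exactly $b^{m-|\lambda|}$ of them. It follows that any box $R$ of depth $\lambda$ contains
\begin{equation}\label{eq:box}
n_R\le b^{t}\,n\,b^{-\min(|\lambda|,m)}
\end{equation}
points.

For each coordinate $j$ and each finite word $v$ over $\Z_b$, let $\pi_{j,v}$ be a uniform random permutation of $\Z_b$, all independent. The \emph{nested uniform scramble} $\pi=(\pi_1,\dots,\pi_s)$ replaces $a_{ijk}$ by $\pi_{j,v}(a_{ijk})$, where $v=(a_{ij1},\dots,a_{ij,k-1})$. Each $\tilde a_i=\pi(a_i)$ is uniformly distributed. The map $\pi_j$ is a uniform random automorphism of the $b$-ary tree, so its law is unchanged by composition with a fixed automorphism.

A \emph{recursive split} of $\cx^{(j)}$ assigns to each word $v$ of length $k$ a Borel cell of volume $b^{-k}$, said to have depth $k$. The empty word gets $\cx^{(j)}$, and each cell is the union of its $b$ children. The \emph{sphericity condition} is
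\begin{equation}\label{eq:sph}
\text{every cell of depth $k$ has diameter at most }C_0b^{-k/d}.
\end{equation}
The cells along a digit sequence then shrink to a point, which defines a map $\phi_j$ into $\cx^{(j)}$. The scrambled geometric net is $x_i=\phi(\tilde a_i)$, with $\phi=(\phi_1,\dots,\phi_s)$.

Put $F=f\circ\phi$. The average of $F$ over a box equals the average of $f$ over the corresponding product of cells, because both are limits of the same Riemann sums.

\section{Multiresolution and Gain Coefficients}\label{sec:multi}

\subsection{Nodes and sites}

Let $E_{j,k}$ average over all digits after the $k$th in coordinate $j$, and let $E_{j,-1}=0$. For $\kappa=(k_1,\dots,k_s)\in\N_0^s$ put
\[
\nu_\kappa=\prod_{j=1}^s(E_{j,k_j}-E_{j,k_j-1})F.
\]
The $\nu_\kappa$ are orthogonal, $\nu_0=\mu$, and $F=\sum_\kappa\nu_\kappa$. The series converges absolutely and uniformly by Lemma \ref{lem:sup} below. This is the decomposition of \cite{Owen97,BO}, with levels shifted by one so that $k_j=0$ marks a coordinate absent from the ANOVA term.

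A \emph{node of level $k\ge1$} is a word of length $k-1$. There is one further node $*$, of level $0$, which carries no permutation. Write $v\preceq v'$ if $v=*$, or if both are words and $v$ is a prefix of $v'$ (possibly equal to it). Two nodes are \emph{comparable} if one precedes the other in this order.

A \emph{site} is a tuple $\tau=(v_1,\dots,v_s)$ of nodes, and $\kappa(\tau)$ is its vector of levels. We write $i\in\tau$ if $a_{ij}$ begins with $v_j$ whenever $v_j\ne*$. Let $N_\tau$ be the number of such $i$. Then
\[
\hat\mu-\mu=\sum_{\kappa(\tau)\ne0}z_\tau,\qquad z_\tau=\frac1n\sum_{i\in\tau}\nu_{\kappa(\tau)}(\tilde a_i).
\]
The function $\nu_\kappa$ depends on the first $k_j$ digits in coordinate $j$, and sums to zero over the last of these when $k_j\ge1$. Together with the net property this gives three facts.
\begin{itemize}
\item[(P1)] $z_\tau$ depends only on the $\pi_{j,v}$ with $v\preceq v_j$. If $v_j\ne*$, integrating out $\pi_{j,v_j}$ gives zero.
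\item[(P2)] $z_\tau=0$ if $0<|\kappa(\tau)|\le m-t$.
\item[(P3)] $N_\tau\le b^{t+s}$ if $|\kappa(\tau)|>m-t$.
\end{itemize}
From now on only sites with $|\kappa(\tau)|>m-t$ are considered.

\subsection{The variance}

For a site of level $\kappa$, define
\[
g_\tau=\sum_{i,i'\in\tau}\ \prod_{j:k_j\ge1}\frac{b\,1\{a_{ijk_j}=a_{i'jk_j}\}-1}{b-1},\qquad\Gamma_\kappa=\frac1n\sum_{\kappa(\tau)=\kappa}g_\tau.
\]
The kernel in $g_\tau$ is positive semidefinite and bounded by one. Hence $0\le g_\tau\le N_\tau^2$ and $0\le\Gamma_\kappa\le b^{t+s}$.

Let $\theta_\kappa$ be the function obtained by averaging $\nu_\kappa^2$ over digit $k_j$ in each coordinate with $k_j\ge1$. Let $\E_j$ integrate out the permutations of level $k_j$ in coordinate $j$; it is the identity if $k_j=0$. Two distinct entries of a randomly permuted vector with zero sum have correlation $-1/(b-1)$. Applying this in each coordinate gives
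\begin{equation}\label{eq:cond}
\E_1\cdots\E_s\,z_\tau^2=n^{-2}g_\tau\,\theta_\kappa(\tilde a_i)\qquad\text{for any }i\in\tau.
\end{equation}
The $z_\tau$ are uncorrelated by (P1), so we recover Owen's formula \cite{Owen97}
\begin{equation}\label{eq:owen}
\sigma^2=\frac1n\sum_{|\kappa|>m-t}\Gamma_\kappa\|\nu_\kappa\|_2^2.
\end{equation}

Expanding the product in $g_\tau$ expresses the sum over $i'$ through the numbers of points in boxes that contain $a_i$. In a homogeneous net these numbers do not depend on $i$, and therefore
\begin{equation}\label{eq:hom}
g_\tau=N_\tau\Gamma_\kappa.
\end{equation}

\section{Proof of Theorem \ref{thm:var}}\label{sec:var}

Either factor in a term of \eqref{eq:owen} can vanish. We show that both are large somewhere in every window of levels of a fixed size. Inequalities between vectors are meant in every coordinate, and a scalar added to a vector is added to every coordinate.

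\subsection{Supporting Lemmas}

The following three lemmas are proved in Appendix \ref{app:var}.

\begin{lemma}\label{lem:sup}
For all $\kappa$, $\|\nu_\kappa\|_\infty\le Cb^{-|\kappa|/d}$.
\end{lemma}

\begin{lemma}\label{lem:window}
There are integers $H$ and $k_0$ with the following property. For each $\lambda$ with $\min_j\lambda_j\ge k_0$, some $\kappa$ with $\lambda<\kappa\le\lambda+H$ has $\|\nu_\kappa\|_2^2\ge cb^{-2|\lambda|/d}$.
\end{lemma}

\begin{lemma}\label{lem:gain}
Let $|\lambda|=m$, $J=sb^t$ and $\lambda<\kappa^1<\dots<\kappa^J$. Then $\sum_{r=1}^J\Gamma_{\kappa^r}\ge1$.
\end{lemma}

\subsection{Completing the Proof}

The upper bound follows from \eqref{eq:owen}, Lemma \ref{lem:sup} and $\Gamma_\kappa\le b^{t+s}$.

For the lower bound, take $\lambda$ with $|\lambda|=m$ and $\min_j\lambda_j\ge k_0$. For $r=1,\dots,J$, let $\kappa^r$ be the level that Lemma \ref{lem:window} provides for $\lambda+(r-1)H$. These levels increase strictly, so Lemma \ref{lem:gain} gives
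\[
\sum_{\lambda<\kappa\le\lambda+JH}\Gamma_\kappa\|\nu_\kappa\|_2^2\ge cn^{-2/d}.
\]
There are at least $cm^{s-1}$ such $\lambda$, and each $\kappa$ occurs for at most $(JH)^s$ of them. Summing over $\lambda$ and using \eqref{eq:owen} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

We first bound the third and fourth moments by sorting tuples of sites according to the relative positions of their nodes. We then show that $W$ is very close to a mixture of normal laws, and expand that mixture.

Put $y_\tau=z_\tau/\sigma$, so that $W=\sum_\tau y_\tau$, and let
\[
\omega(\kappa)=b^{-(|\kappa|-m)/d}\,1\{|\kappa|>m-t\}.
\]
By Lemma \ref{lem:sup}, Theorem \ref{thm:var} and (P3),
\begin{equation}\label{eq:ybar}
|y_\tau|\le\bar y_\tau:=Cm^{-(s-1)/2}n^{-1/2}\omega(\kappa(\tau))N_\tau,\qquad\sum_{\kappa(\tau)=\kappa}\bar y_\tau^2\le Cm^{1-s}\omega(\kappa)^2.
\end{equation}

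\subsection{Supporting Lemmas}

Lemmas \ref{lem:burk}--\ref{lem:quad} are proved in Appendix \ref{app:mom}, and Lemma \ref{lem:two} in Appendix \ref{app:bessel}.

\begin{lemma}\label{lem:burk}
For $p\ge2$ and any set $\mathcal T$ of sites, $\|\sum_{\tau\in\mathcal T}y_\tau\|_p^2\le C_p\sum_{\tau\in\mathcal T}\bar y_\tau^2$.
\end{lemma}

This lemma lets us discard very high levels. Let $W^\circ$ be the standardized error for $\sum_{|\kappa|\le2m}\nu_\kappa$. By \eqref{eq:ybar}, $\|W-W^\circ\|_4=O(n^{-1/d})$. Hence the third and fourth moments of $W$ and $W^\circ$ differ by $O(n^{-1/d})$, and $\P(|W-W^\circ|>n^{-1/(2d)})=O(n^{-2/d})$. The approximating function in \eqref{eq:edge} has a bounded derivative, so it is enough to prove Theorems \ref{thm:rate} and \ref{thm:faure} for $W^\circ$.

We drop the superscript. \emph{All sites now satisfy $m-t<|\kappa(\tau)|\le2m$.} The bounds \eqref{eq:ybar} remain valid, and for every $k$ they give
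\begin{equation}\label{eq:slice}
\sum_{\tau:\,k_1=k}\bar y_\tau^2\le C/m.
\end{equation}

Consider tuples $(\tau^1,\dots,\tau^r)$ of sites with $r\in\{3,4\}$. A \emph{pattern} imposes on the $r$ nodes in each coordinate one condition from the following list. It also defines a multigraph on $\{1,\dots,r\}$.
\begin{itemize}
\item[(S)] Here $r=4$. One of the pairings $12|34$, $13|24$, $14|23$ is given, and paired nodes are equal. Both pairs are edges.
\item[(C)] One pair is given. Its two nodes are equal, and the remaining nodes precede them in the order $\preceq$. The pair is an edge.
\item[(E)] All $r$ nodes are equal. There is no edge.
\end{itemize}

\begin{lemma}\label{lem:count}
Suppose that the multigraph of a pattern has $e$ edges and that its vertex--edge incidence matrix has rank $\varrho$. Then the sum over the tuples that fit the pattern satisfies
\[
\sum\prod_{q=1}^r\bar y_{\tau^q}\le Cm^{e-\varrho-r(s-1)/2}.
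\]
The sum is $O(n^{-c})$ if there is an isolated vertex, or if $r=3$ and there is no triangle.
\end{lemma}

For $r=4$, let $s_C$ and $s_E$ count the coordinates of types (C) and (E). Then $e=2s-s_C-2s_E$. The rank is at least $2$ if no vertex is isolated, at least $3$ if the graph is connected, and $4$ if it is complete. Thus
\begin{equation}\label{eq:four}
\sum\prod_{q=1}^4\bar y_{\tau^q}\le Cm^{-s_C-2s_E}\times
\begin{cases}1&\text{always},\\ m^{-1}&\text{if the graph is connected},\\ m^{-2}&\text{if all three pairings occur.}\end{cases}
\end{equation}
Any two different pairings make the graph connected.

Write $\tau\sim\tau'$ if the nodes of $\tau$ and $\tau'$ are comparable in every coordinate.

\begin{lemma}\label{lem:quad}
Let $p\ge2$.
\begin{itemize}
\item[(a)] For any set $\mathcal K$ of levels, $\bigl\|\sum_{\kappa(\tau)\in\mathcal K}(y_\tau^2-\E y_\tau^2)\bigr\|_p\le C_pm^{-1}$.
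\item[(b)] $\bigl\|\sum_{\tau\sim\tau',\,\tau\ne\tau'}y_\tau y_{\tau'}\bigr\|_p\le C_pm^{-1}$.
\item[(c)] For any set $\mathcal P$ of pairs with $\tau\ne\tau'$ and $v_1=v_1'$, $\bigl\|\sum_{\mathcal P}y_\tau y_{\tau'}\bigr\|_p\le C_pm^{-1/2}$.
\end{itemize}
\end{lemma}

Call a coordinate of a quadruple a \emph{fork} if it holds two incomparable nodes, each of them twice. A fork determines a pairing. Counting bounds the following sum only by $C/m$. The improvement for $s\ge3$ comes from cancellation that is forced by the net property.

\begin{lemma}\label{lem:two}
Let $\emptyset\ne u\subsetneq\otos$. Let $S_u$ be the sum of $\E\prod_{q=1}^4y_{\tau^q}$ over the quadruples in which every coordinate is a fork, with pairing $12|34$ for $j\in u$ and $13|24$ for $j\notin u$. Then $|S_u|\le C\rho_s(m)$.
\end{lemma}

\subsection{Third and Fourth Moments}

Call a tuple \emph{linked} if, for all $j$ and $q$, there is $q'\ne q$ with $v_j^q\preceq v_j^{q'}$. If this fails for some $j$ and $q$, then $v_j^q\ne*$ and its permutation enters only the $q$th factor. By (P1), only linked tuples contribute to $\E W^r$.

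In each coordinate of a linked tuple, every maximal node occurs at least twice. If there is one maximal node, the coordinate fits a condition (C), and we call it a \emph{chain}. Otherwise $r=4$ and the coordinate is a fork.

For $r=3$ all coordinates are chains, so $e=s$. A triangle has $\varrho=3$, and Lemma \ref{lem:count} gives $|\E W^3|\le Cm^{-(s+3)/2}$.

For $r=4$, let $I_k$ be the contribution to $\E W^4$ from the linked quadruples whose forks show exactly $k$ different pairings. Put $Q=\sum_{\tau\sim\tau'}y_\tau y_{\tau'}$, so that $\E Q=1$. A linked quadruple has $\tau^1\sim\tau^2$ and $\tau^3\sim\tau^4$ exactly when each of its forks has pairing $12|34$. By symmetry $3\E Q^2=3I_0+I_1$, and hence
\[
\gamma=3\var(Q)-2I_0+I_2+I_3.
\]
Lemma \ref{lem:quad}(a) and (b) give $\var(Q)\le Cm^{-2}$. By \eqref{eq:four}, the bound $Cm^{-2}$ also holds for $|I_0|$, where $s_C=s\ge2$, for $|I_3|$, and for the part of $I_2$ that has at least one chain. After relabelling the factors, the rest of $I_2$ is a sum of boundedly many terms $S_u$. Lemma \ref{lem:two} now gives $|\gamma|\le C\rho_s(m)$, which completes the proof of \eqref{eq:cum}.

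\subsection{Completing the Proof}\label{sec:complete}

We cut the tree at a depth of order $\log m$, as Loh \cite{Loh} does. Here the cut is made in one coordinate only, and the low levels are kept. Let $L=\lceil6\log_bm\rceil$ and write
\[
W=A+B,\qquad A=\sum_{\tau:\,k_1\le L}y_\tau,\qquad B=\sum_{v\in\Z_b^L}B_v,\qquad B_v=\sum_{\tau:\,v\preceq v_1}y_\tau.
\]
Let $\cg$ be generated by all permutations except those of level greater than $L$ in coordinate $1$. By (P1), $A$ is $\cg$-measurable, and given $\cg$ the $B_v$ are independent and centered.

Exactly $nb^{-L}$ points have a first coordinate that begins with $v$. So Lemma \ref{lem:burk}, \eqref{eq:ybar} and \eqref{eq:slice} give
\begin{equation}\label{eq:AB}
\|A\|_p\le C_p(L/m)^{1/2},\qquad\|B_v\|_p\le C_pb^{-L/2}.
\end{equation}
In particular $\sum_v\|B_v\|_6^3\le Cm^{-3}$ and $\sum_v\E B_v^4\le Cm^{-6}$.

Put $U=\E(B^2\mid\cg)-1$, so that $\E U=-\E A^2$. Only pairs of sites with $v_1=v_1'$ contribute to $\E(B^2\mid\cg)$. Conditional expectation contracts $L^p$, so Lemma \ref{lem:quad}(a) and (c) yield
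\begin{equation}\label{eq:U}
\|U\|_p\le C_pm^{-1/2}.
\end{equation}

The Berry--Esseen inequality for independent summands \cite{Petrov} shows that, on the event $|U|\le1/2$,
\begin{equation}\label{eq:BE}
\Bigl|\P(W\le w\mid\cg)-\Phi\Bigl(\frac{w-A}{\sqrt{1+U}}\Bigr)\Bigr|\le C\sum_v\E(|B_v|^3\mid\cg).
\end{equation}
The function $\Psi(a,x)=\Phi((w-a)/\sqrt{1+x})$ satisfies $\partial_x\Psi=\frac12\partial_a^2\Psi$. Each of its derivatives is bounded for $|x|\le1/2$, uniformly in $a$ and $w$. Expand $\Psi$ to order $2$ in $x$, and expand the coefficient of $x^k$ to order $4-2k$ in $a$. By Young's inequality the remainder is $O(|a|^5+|x|^{5/2})$. Therefore
\begin{equation}\label{eq:taylor}
\Bigl|\P(W\le w\mid\cg)-\sum_{r=0}^4\frac{(-1)^r}{r!}\Phi^{(r)}(w)M_r\Bigr|\le C\Bigl(|A|^5+|U|^{5/2}+\sum_v\E(|B_v|^3\mid\cg)\Bigr),
\end{equation}
where
\[
M_0=1,\quad M_1=A,\quad M_2=A^2+U,\quad M_3=A^3+3AU,\quad M_4=A^4+6A^2U+3U^2.
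\]
The left side of \eqref{eq:taylor} is always at most $C(1+|A|^5+|U|^{5/2})$. So \eqref{eq:taylor} also holds when $|U|>1/2$.

We have $\E M_1=\E M_2=0$. Conditional independence gives
\begin{align*}
\E(B^3\mid\cg)&=\sum_v\E(B_v^3\mid\cg),\\
\E(B^4\mid\cg)&=3(1+U)^2+\sum_v\bigl\{\E(B_v^4\mid\cg)-3\E(B_v^2\mid\cg)^2\bigr\}.
\end{align*}
Expanding $(A+B)^3$ and $(A+B)^4$ and using \eqref{eq:AB}, we obtain
\[
\E M_3=\E W^3+O(m^{-3})=O(m^{-5/2}),\qquad\E M_4=\gamma+O(m^{-3}).
\]

It remains to bound $\E|U|^{5/2}$. Since $M_4=3(U+A^2)^2-2A^4$, the bounds \eqref{eq:cum} and \eqref{eq:AB} give
\[
\E U^2\le C\bigl(\rho_s(m)+L^2m^{-2}\bigr)\le CL^2\rho_s(m).
\]
Split according to whether $|U|\le m^{-0.44}$, and use \eqref{eq:U} with $p=50$:
\[
\E|U|^{5/2}\le m^{-0.22}\,\E U^2+m^{0.44\cdot47.5}\,\E|U|^{50}\le C\rho_s(m)m^{-1/5}.
\]
Also $\E|A|^5\le C(L/m)^{5/2}\le C\rho_s(m)m^{-1/5}$. Take expectations in \eqref{eq:taylor} and use $\Phi^{(4)}(w)=-(w^3-3w)\varphi(w)$. This proves \eqref{eq:edge}. \qed

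\begin{remark}\label{rem:one}
For $s=1$, omit the truncation and take $L=m-t$, so that $A=0$. By \eqref{eq:cond} and \eqref{eq:hom}, $\E(B_v^2\mid\cg)$ is $b^t(n\sigma)^{-2}$ times the average of $\sum_k\Gamma_k\nu_k^2$ over the image of the box $v$ under $\pi$. The sum over $v$ is not random, so $U=0$. Then \eqref{eq:BE} gives $d_K(W)\le Cn^{-1/2}$.
\end{remark}

\section{Faure Nets and Proof of Theorem \ref{thm:faure}}\label{sec:faure}

The Faure net \cite{Faure} has one point for each polynomial $g\in\mathbb F_b[z]$ of degree less than $m$. Its $k$th digit in coordinate $j$ is the coefficient of $(z-c_j)^{k-1}$ in $g$, where $c_j=j-1$. It is a digital $(0,m,s)$-net. Here $d=1$ and $\phi_j(a)=\sum_ka_kb^{-k}$. By \eqref{eq:edge}, it suffices to prove the lower bound on $\gamma$.

The function $X_j=\phi_j\circ\pi_j$ equals $\sum_v\zeta_{j,v}$, where $\zeta_{j,*}=1/2$ and, for $v$ of level $k\ge1$,
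\[
\zeta_{j,v}(a)=b^{-k}\Bigl(\pi_{j,v}(a_k)-\frac{b-1}2\Bigr)1\{a\text{ begins with }v\}.
\]
For $v\ne*$ these random functions are independent and symmetrically distributed. Moreover $y_\tau=(n\sigma)^{-1}\sum_i\prod_j\zeta_{j,v_j}(a_{ij})$.

We also use Walsh functions and the dual net \cite{DP}. For a finitely supported sequence $\ell$ in $\mathbb F_b$, let $\chi_\ell(a)=\exp(2\pi\mathrm i\sum_k\ell_ka_k/b)$. The level of $\ell$ is the position of its last nonzero entry, and $\ell=0$ has level $0$. For $k\ge1$, the coordinates of $\zeta_{j,v}$ in an orthonormal basis of its $(b-1)$-dimensional space are uncorrelated and have a common variance. Hence the Walsh coefficients of $X_j$ satisfy, for $\ell$ of level $k$,
\begin{equation}\label{eq:walsh}
\E\hat X_j(\ell)\hat X_j(\ell')=\beta_k1\{\ell'=-\ell\},\qquad\beta_0=\tfrac14,\qquad\beta_k=\tfrac{b(b+1)}{12}b^{-3k}\quad(k\ge1).
\end{equation}
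Let $\mathcal D$ be the set of nonzero $(\ell_1,\dots,\ell_s)$ of total level at most $2m$ for which $\prod_j\chi_{\ell_j}$ equals one on the net. Then
\begin{equation}\label{eq:dual}
W=\sigma^{-1}\sum_{(\ell_1,\dots,\ell_s)\in\mathcal D}\ \prod_j\hat X_j(\ell_j).
\end{equation}

\subsection{Reduction to one coordinate}

Let $V_j=\E(W^2\mid\pi_j)$. We claim that
\begin{equation}\label{eq:red}
\gamma\ge3\var(V_1)-C\rho_s(m)/m.
\end{equation}

Write each mixed fourth moment of the $\zeta_{j,v}$ as $\Pi^1+\Pi^2+\Pi^3+K$. Here $\Pi^r$ is the product of second moments along the $r$th pairing, and $K$ is the remainder. By independence and symmetry, $K$ vanishes unless all four nodes are equal. Multiplying out over $j$ splits $\E W^4$ into $4^s$ terms. Each is bounded by a constant times the sum in \eqref{eq:four}, with type (S) for a $\Pi^r$ and type (E) for $K$.

The three terms with the same $\Pi^r$ in all coordinates each equal $(\E W^2)^2=1$. Every term without $K$ is nonnegative, by \eqref{eq:walsh} and \eqref{eq:dual}. Let $\mathcal A_{j,r}$ consist of the three terms that have $\Pi^r$ in every coordinate except $j$, and something else in coordinate $j$. They sum to $\E V_j^2-1=\var(V_j)$.

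If $s\ge3$, the sets $\mathcal A_{j,r}$ are disjoint. A term outside them that contains $K$ has either two factors $K$ or two different pairings, so it is $O(m^{-3})$ by \eqref{eq:four}. If $s=2$, use only the three disjoint sets $\mathcal A_{1,r}$. Every other term containing $K$ is $O(m^{-2})$. In both cases \eqref{eq:red} follows.

\subsection{The conditional variance}

By \eqref{eq:walsh} and \eqref{eq:dual},
\[
V_1=\sigma^{-2}\sum_{\ell'}\beta(\ell')\Bigl|\sum_{\ell:\,(\ell,\ell')\in\mathcal D}\hat X_1(\ell)\Bigr|^2=:\langle X_1,\Sigma X_1\rangle.
\]
Here $\ell'=(\ell_2,\dots,\ell_s)$, and $\beta(\ell')$ is the product of the corresponding $\beta_k$. The operator $\Sigma$ is real and positive semidefinite.

Let $\Sigma_k$ be the compression of $\Sigma$ to level $k$, where $1\le k\le m$. Since $t=0$, each $\ell'$ occurs with at most one $\ell$ of level $k$. Thus $\Sigma_k$ is diagonal in the Walsh basis, with eigenvalues
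\[
\Lambda(\ell)=\sigma^{-2}\sum_{\ell':\,(\ell,\ell')\in\mathcal D}\beta(\ell').
\]
Split $\Sigma_k$ into blocks $\Sigma_{vv'}$ indexed by the nodes of level $k$, and expand $V_1=\sum_{v,v'}\langle\zeta_{1,v},\Sigma\zeta_{1,v'}\rangle$. The contribution of an unordered pair of distinct words is centered and orthogonal to all the other contributions. With $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, it follows that
\begin{equation}\label{eq:V1}
\var(V_1)\ge2\sum_{k=1}^m\beta_k^2\Bigl(\|\Sigma_k\|_\HS^2-\sum_v\|\Sigma_{vv}\|_\HS^2\Bigr),
\end{equation}
where every summand is nonnegative.

A Walsh function of level $k$ has equal mass on the $b^{k-1}$ nodes of that level, so $\tr\Sigma_{vv}=b^{1-k}\tr\Sigma_k$. Also $\beta_k\tr\Sigma_k=\sum_{\tau:\,k_1=k}\E y_\tau^2\le C/m$ by \eqref{eq:slice}. Since $\|\Sigma_{vv}\|_\HS\le\tr\Sigma_{vv}$,
\begin{equation}\label{eq:diag}
\beta_k^2\sum_v\|\Sigma_{vv}\|_\HS^2\le Cb^{-k}m^{-2}.
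\end{equation}

\subsection{Coincidences in the dual net}

Fix $1\le k\le m/2$. There are at least $cm^{s-2}$ vectors $\kappa$ with positive entries, $k_1=k$ and $|\kappa|=m+1$. For each of them, take the partial fraction expansion over $\mathbb F_b$,
\[
\prod_{j=1}^s(z-c_j)^{-k_j}=\sum_{j=1}^s\sum_{r=1}^{k_j}\ell_{jr}(z-c_j)^{-r}.
\]
Multiply it by a polynomial $g$ of degree at most $m-1=|\kappa|-2$. The residues of the product sum to zero. This says that $\sum_{j,r}\ell_{jr}a_{jr}=0$ at the point indexed by $g$. So $(\ell_1,\dots,\ell_s)$ lies in $\mathcal D$, and its level is $\kappa$. This is the usual residue description of the dual of a polynomial evaluation code; see \cite{Skr} for such codes in the setting of nets.

The first component $\ell_1$ is determined by $\prod_{j\ge2}(z-c_j)^{-k_j}$ modulo $z^k$. Let $P$ be the power of $b$ with $k\le P<bk$. For $j\ge2$,
\[
(z-c_j)^{(b-1)P}=(z^P-c_j)^{b-1}\equiv1\pmod{z^k}.
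\]
Hence $\ell_1$ depends only on $k_2,\dots,k_s$ modulo $(b-1)P$. Their sum is fixed, so $\ell_1$ takes at most $Ck^{s-2}$ values.

Let $N(\ell)$ be the number of these $\kappa$ with $\ell_1=\ell$. By \eqref{eq:walsh} and Theorem \ref{thm:var}, $\beta_k\Lambda(\ell)\ge cm^{1-s}N(\ell)$. The Cauchy--Schwarz inequality gives
\[
\beta_k^2\|\Sigma_k\|_\HS^2\ge cm^{2-2s}\sum_\ell N(\ell)^2\ge cm^{2-2s}\,\frac{m^{2s-4}}{k^{s-2}}=cm^{-2}k^{2-s}.
\]
This is at least twice the bound in \eqref{eq:diag} once $k$ exceeds a constant. Summing over those $k\le m/2$ in \eqref{eq:V1} gives $\var(V_1)\ge c\rho_s(m)$. With \eqref{eq:red}, the theorem is proved. \qed

\section{Discussion}\label{sec:disc}

The proofs explain the sum in \eqref{eq:rho}. The $k$th digit of one coordinate carries a fraction of order $1/m$ of the variance. The net property spreads this fraction over at least of order $k^{s-2}$ orthogonal directions, and the Faure net uses no more than that for its dual vectors of smallest level. That digit then contributes $m^{-2}k^{2-s}$ to the kurtosis. For $s=2$ all digits matter equally, while for $s\ge4$ the first few dominate.

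The rate is optimal over the class of nets and integrands considered. A particular net may do better. By \eqref{eq:edge}, $d_K(W)=o(\rho_s(m))$ holds exactly when $\gamma=o(\rho_s(m))$. We have not tracked the dependence of the constants on $s$ and $t$, so the faster rate for larger $s$ is only an asymptotic statement. We also have not treated integrands with $\nabla^\otos f=0$, factors of unequal dimension, or intervals based on an estimated variance.

\appendix

\section{Proofs of the Lemmas on the Variance}\label{app:var}

For $u\subseteq\otos$, define the mixed difference
\[
\delta^uf(x,x')=\sum_{u'\subseteq u}(-1)^{|u'|}f(x'_{u'},x_{-u'}).
\]
It is the iterated line integral of $\nabla^uf$ along polygonal paths from $x_j'$ to $x_j$, $j\in u$. We choose these paths to have length at most $C\|x_j-x_j'\|$.

\begin{proof}[Proof of Lemma \ref{lem:sup}]
Let $u=\{j:k_j\ge1\}$. Each value of $\nu_\kappa$ is an average of $\delta^uf(x,x')$, with $x_j$ uniform on a cell of depth $k_j$ and, for $j\in u$, $x_j'$ uniform on its parent. The line integral gives $|\delta^uf|\le C\prod_{j\in u}\|x_j-x_j'\|$. Now apply \eqref{eq:sph}.
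\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
A cell of depth $k$ lies within distance $C_0b^{-k/d}$ of its centroid. A slab of half-width $\epsilon b^{-k/d}$ about the centroid therefore meets the cell in volume at most $2\epsilon(2C_0)^{d-1}b^{-k}$. For a small fixed $\epsilon$ this is at most half of the cell. So the covariance matrix of the uniform law on the cell is at least $\frac12\epsilon^2b^{-2k/d}I$.

Split the cell into its $b^H$ subcells of depth $k+H$. By the law of total variance, the covariance matrix of their centroids is at least
\begin{equation}\label{eq:spread}
\bigl(\tfrac12\epsilon^2-C_0^2b^{-2H/d}\bigr)b^{-2k/d}I\ge\tfrac14\epsilon^2b^{-2k/d}I,
\end{equation}
provided that $H$ is a large enough constant.

Now consider
\[
G=\sum_{\lambda<\kappa\le\lambda+H}\nu_\kappa=\prod_j(E_{j,\lambda_j+H}-E_{j,\lambda_j})F
\]
on one box of depth $\lambda$. Let $x^0$ be a point in the corresponding product of cells. Each value of $G$ is an average of $\delta^\otos f(x,x')$, with $x_j'$ uniform on the $j$th cell and $x_j$ uniform on one of its subcells. Let $\Delta_j$ be the centroid of the subcell minus that of the cell. Uniform continuity of $\nabla^\otos f$ gives
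\[
G=\langle\nabla^\otos f(x^0),\Delta_1\otimes\dots\otimes\Delta_s\rangle+o(b^{-|\lambda|/d}),
\]
uniformly as $\min_j\lambda_j\to\infty$.

Within the box the $\Delta_j$ are independent and centered. By \eqref{eq:spread}, the mean square of the main term is at least $cb^{-2|\lambda|/d}\|\nabla^\otos f(x^0)\|^2$. Averaging over the boxes produces a Riemann sum for $\int\|\nabla^\otos f\|^2>0$. Hence $\|G\|_2^2\ge cb^{-2|\lambda|/d}$ when $\min_j\lambda_j$ is large. Since $G$ is a sum of $H^s$ orthogonal terms, one of them is as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
The box of depth $\lambda$ that contains $a_i$ holds at most $b^t-1$ other points. Call $r$ \emph{bad for $i$} if, for one of those points $a_{i'}$ and some $j$, the first digit at which $a_{ij}$ and $a_{i'j}$ differ is digit $k_j^r$. The levels increase strictly in each coordinate, so at most $s(b^t-1)$ values of $r$ are bad for $i$.

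Suppose that $r$ is not bad for $i$, and let $\tau$ be the site of level $\kappa^r$ with $i\in\tau$. Every point of $\tau$ lies in the box above, so it agrees with $a_i$ in digit $k_j^r$ for each $j$. Thus $g_\tau=N_\tau^2\ge N_\tau$. All $g_\tau$ are nonnegative, so $n\Gamma_{\kappa^r}$ is at least the number of $i$ for which $r$ is not bad. Summing over $r$ gives $\sum_r\Gamma_{\kappa^r}\ge J-s(b^t-1)\ge1$.
\end{proof}

\section{Proofs of the Moment Lemmas}\label{app:mom}

Suppose that the partial sums of $Y_0,Y_1,\dots$ form a martingale and that $p\ge2$. Burkholder's inequality \cite{Burk} and Minkowski's inequality give
\begin{equation}\label{eq:burk}
\Bigl\|\sum_kY_k\Bigr\|_p^2\le C_p\sum_k\|Y_k\|_p^2.
\end{equation}
We list the nodes by increasing level, breaking ties in a fixed way.

\begin{proof}[Proof of Lemma \ref{lem:burk}]
Group the sites by $v_1$. Reveal first all permutations outside coordinate $1$, and then the $\pi_{1,v}$ in the listed order. By (P1), the sums over the groups are the increments of a martingale, with the group $v_1=*$ as its initial value. Apply \eqref{eq:burk}. Then repeat within each group for coordinates $2,\dots,s$.
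\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We use a special case of Finner's inequality \cite{Finner}. Suppose that each of finitely many discrete variables is an argument of at least two of the nonnegative functions $G_1,\dots,G_r$. Then $\sum\prod_qG_q\le\prod_q\|G_q\|_{\ell^2}$, each norm being taken over the arguments of that function. To see this, sum out one variable at a time. Apply the Cauchy--Schwarz inequality to two factors, and bound any other factor containing the variable by its $\ell^2$ norm in that variable.

Fix the levels $\kappa^1,\dots,\kappa^r$. In a coordinate of type (C) or (E), let $l_j$ be the third largest of the $r$ levels. In a coordinate of type (S), let $l_j=0$. Put $l=\sum_jl_j$.

A tuple that fits the pattern is described by two words in each coordinate of type (S), and by one word in each other coordinate. Every digit of these words is an argument of at least two of the factors $N_{\tau^q}$. In a coordinate of type (C) or (E), the first
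\[
p_j=\min\bigl((l_j-1)_+,\lfloor m/s\rfloor\bigr)\ge\frac{l_j}{2s}-1
\]
digits are arguments of at least three factors. The inequality uses $l_j\le2m$.

Fix these $P=\sum_jp_j$ digits. Suppose that factor $q$ depends on $P_q$ of them. Then $P_q\le m$ and $\sum_qP_q\ge3P$. The fixed digits confine the points counted by factor $q$ to a box of total depth $P_q$. By (P3) and \eqref{eq:box}, its squared $\ell^2$ norm in the remaining digits is at most $Cnb^{-P_q}$. Apply Finner's inequality and sum over the fixed digits:
\[
\sum\prod_qN_{\tau^q}\le Cb^Pn^{r/2}b^{-3P/2}\le Cn^{r/2}b^{-l/(4s)}.
\]
So the given levels contribute at most
\begin{equation}\label{eq:levels}
Cm^{-r(s-1)/2}\,b^{-l/(4s)}\prod_q\omega(\kappa^q).
\end{equation}

We now sum over the levels. Each edge carries one level, shared by its two ends. All the other levels in coordinate $j$ are at most $l_j$. Fix those other levels and the totals $|\kappa^1|,\dots,|\kappa^r|$. The edge levels then solve a linear system whose matrix is the incidence matrix, so there are at most $(2m+1)^{e-\varrho}$ choices for them. The weights in \eqref{eq:levels} decay geometrically in each $l_j$ and in each $|\kappa^q|-m$. Their sum over the fixed quantities is therefore bounded, which proves the first claim.

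If vertex $q$ is isolated, then $l\ge|\kappa^q|>m-t$. If $r=3$ and, say, $\{2,3\}$ is not an edge, then $k_j^2+k_j^3=k_j^1+l_j$ for every $j$, and so $|\kappa^1|+l>2(m-t)$. In both cases \eqref{eq:levels} is $O(n^{-c})$. The number of choices of levels is polynomial in $m$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
(a) Let $D_\kappa=\sum_{\kappa(\tau)=\kappa}y_\tau^2$, and let $\E_j$ be as in \eqref{eq:cond}. The $\E_j$ are commuting contractions, so
\[
\|D_\kappa-\E D_\kappa\|_p\le\sum_j\|D_\kappa-\E_jD_\kappa\|_p+\|\E_1\cdots\E_sD_\kappa-\E D_\kappa\|_p.
\]
In $D_\kappa-\E_jD_\kappa$, group the sites by $v_j=v$. Given all permutations other than those of level $k_j$ in coordinate $j$, the groups are independent and centered. Each is bounded by $Cm^{1-s}\omega(\kappa)^2n_v/n$, where $n_v$ counts the points whose $j$th coordinate begins with $v$. By \eqref{eq:box} and $k_j\le2m$,
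\[
\sum_v(n_v/n)^2\le\max_vn_v/n\le Cb^{-k_j/2}.
\]
Thus \eqref{eq:burk} gives $\|D_\kappa-\E_jD_\kappa\|_p\le C_pm^{1-s}\omega(\kappa)^2b^{-k_j/4}$.

Next we use homogeneity. By \eqref{eq:cond} and \eqref{eq:hom},
\[
\E_1\cdots\E_sD_\kappa=\frac1n\sum_{i=1}^n\frac{\Gamma_\kappa\theta_\kappa(\tilde a_i)}{n\sigma^2}.
\]
This is the scrambled net average of a function bounded by $Cm^{1-s}\omega(\kappa)^2$. Formula \eqref{eq:owen} applies to that function and the gains are bounded, so the standard deviation of the average is at most $Cm^{1-s}\omega(\kappa)^2n^{-1/2}$. Interpolating with the uniform bound, its centered $L^p$ norm is at most $Cm^{1-s}\omega(\kappa)^2n^{-1/p}$.

Finally, sum over $\kappa$, using $\sum_\kappa\omega(\kappa)^2b^{-k_j/4}\le Cm^{s-2}$ and $\sum_\kappa\omega(\kappa)^2\le Cm^{s-1}$.

(b), (c) In each coordinate the two nodes of a pair are equal, or distinct and comparable, or incomparable. By the triangle inequality we may fix the case in each coordinate, and also which of two distinct nodes is listed later. Define the \emph{signature} of a pair by recording no node in the first case, the later node in the second, and both nodes in the third. We claim that
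\begin{equation}\label{eq:sig}
\Bigl\|\sum y_\tau y_{\tau'}\Bigr\|_p^2\le C_p\sum_{\text{signatures}}\Bigl(\sum_{\text{pairs with that signature}}\bar y_\tau\bar y_{\tau'}\Bigr)^2.
\end{equation}

Treat one coordinate at a time. If its nodes are distinct, group the pairs by the later node $v$. The permutation at $v$ enters only one of the two factors, and no later permutation enters either of them. So \eqref{eq:burk} applies as in Lemma \ref{lem:burk}. If the nodes are incomparable, next fix $v$, condition on the permutations at all nodes $\preceq v$, and group by the other node. Its permutation is not among those conditioned on, so \eqref{eq:burk} applies once more. After the last coordinate, bound each remaining sum by \eqref{eq:ybar}. This proves \eqref{eq:sig}.

Expand the square in \eqref{eq:sig} into quadruples, with the two pairs labelled $(1,2)$ and $(3,4)$. These quadruples fit a single pattern. The first case gives type (S) with pairing $12|34$. The second gives type (C) with pair $\{1,3\}$ or $\{2,4\}$. The third gives type (S) with pairing $13|24$.

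In (b), only the first two cases occur, and $s_C\ge1$. Either $s_C\ge2$, or $s_C=1$ and the graph is connected because $s\ge2$. So \eqref{eq:four} bounds \eqref{eq:sig} by $C_pm^{-2}$. In (c), either $s_C\ge1$, or both pairings occur and the graph is connected. The bound is then $C_pm^{-1}$.
\end{proof}

\section{A Bessel Inequality for Nets}\label{app:bessel}

Let $e_1,\dots,e_{b-1}$ be a real orthonormal basis of the mean-zero functions on $\Z_b$, under the uniform law. For a node $v$ of level $k\ge1$, define the Haar functions
\[
\psi_{v,c}(a)=b^{(k-1)/2}e_c(a_k)\,1\{a\text{ begins with }v\},\qquad1\le c\le b-1.
\]
They are orthonormal, and so are their tensor products $\psi_{\tau,\mathbf c}$.

Fix $u$, and put $s_1=|u|$ and $s_2=s-s_1$. Exchanging factors $2$ and $3$ shows that $S_u=S_{-u}$, where $-u$ is the complement of $u$. So we may assume that $s_1\le s_2$.

Below, $\xi,\xi'$ are vectors of positive levels on $u$, and $\eta,\eta'$ are vectors of positive levels on $-u$. Let $G_{\xi\eta}$ be the matrix with rows indexed by the Haar functions $\psi$ of level $\xi$, columns indexed by the Haar functions $\psi'$ of level $\eta$, and entries
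\[
b^{(m-|\xi|-|\eta|)/2}\,\frac1n\sum_{i=1}^n\psi(a_{i,u})\psi'(a_{i,-u}).
\]
An entry that belongs to the site $\tau$ is at most $CN_\tau n^{-1/2}$ in absolute value. By (P3),
\begin{equation}\label{eq:HS}
\|G_{\xi\eta}\|_\HS\le C\qquad\text{whenever }\omega(\xi,\eta)\ne0.
\end{equation}
Define
\[
T=\sum_{\xi,\xi',\eta,\eta'}\omega(\xi,\eta)\omega(\xi,\eta')\omega(\xi',\eta)\omega(\xi',\eta')\,\bigl|\langle G_{\xi\eta}^\top G_{\xi\eta'},\,G_{\xi'\eta}^\top G_{\xi'\eta'}\rangle_\HS\bigr|,
\]
with no upper limit on the levels. This quantity involves neither $f$ nor the scramble.

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:bessel}
For every $(t,m,s)$-net, $T\le Cm^{2s-2}\rho_s(m)$.
\end{lemma}

\begin{proof}
Fix $\xi$ with $|\xi|=k$ and an integer $h>-t$. We first show that
\begin{equation}\label{eq:op}
\Bigl\|\sum_{|\eta'|=m+h-k}G_{\xi\eta'}G_{\xi\eta'}^\top\Bigr\|_{\mathrm{op}}\le C(1+|h|)^{2s_2}(m/k)^{s_2-1}.
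\end{equation}
The sum is empty unless $k<m+h$, and it has at most $(m+|h|)^{s_2-1}$ terms. If $k\le2(h+t)$, then \eqref{eq:op} follows from \eqref{eq:HS}.

Suppose that $k>2(h+t)$. Then $|\eta'|\le m-t-k/2$, and in particular $k<2m$. Let $M=\lceil k/(2s_2)\rceil$ and group the $\eta'$ by the vector $(\lfloor\eta_j'/M\rfloor)_j$. Since $|\eta'|$ is fixed, there are at most $C(m/k)^{s_2-1}$ groups. The coordinatewise maximum of the levels in one group has total at most
\[
|\eta'|+s_2(M-1)\le m-t.
\]
So the net integrates the product of any two Haar functions from that group exactly. These functions are therefore orthonormal for the empirical measure of the net.

Let $g$ be a combination of Haar functions of level $\xi$ with $\|g\|_2=1$, identified with its coefficient vector. It is constant on boxes of total depth $k$. Bessel's inequality for the empirical measure, followed by \eqref{eq:box}, gives
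\[
\sum_{\eta'\text{ in one group}}\|G_{\xi\eta'}^\top g\|^2\le b^{-h}\,\frac1n\sum_ig(a_{i,u})^2\le b^{-h+t+(k-m)_+}\le b^{2t}.
\]
Summing over the groups proves \eqref{eq:op}.

Multiply \eqref{eq:op} by $b^{-h/d}$ and sum over $h$. With \eqref{eq:HS}, this shows that whenever $\omega(\xi,\eta)\ne0$,
\[
\sum_{\eta'}\omega(\xi,\eta')\|G_{\xi\eta}^\top G_{\xi\eta'}\|_\HS^2\le C(m/k)^{s_2-1}.
\]
In that case $m-|\eta|<k+t$, and hence
\[
\sum_{\xi'}\omega(\xi',\eta)\omega(\xi',\eta')\le C\sum_{\xi'}\omega(\xi',\eta)\le Ck^{s_1-1}.
\]
Also $\sum_\eta\omega(\xi,\eta)\le Cm^{s_2-1}b^{-(k-m)_+/d}$, and at most $k^{s_1-1}$ vectors $\xi$ have $|\xi|=k$.

In $T$, use $|\langle Y,Y'\rangle|\le\frac12(\|Y\|^2+\|Y'\|^2)$ and the symmetry between $\xi$ and $\xi'$. Summing over $\xi'$, $\eta'$, $\eta$ and $\xi$ in this order gives
\[
T\le Cm^{2s_2-2}\sum_{k\ge1}k^{2s_1-1-s_2}\,b^{-(k-m)_+/d}.
\]
If $s_1=1$, this is at most $Cm^{2s-4}\sum_{k\le m}k^{2-s}$, as claimed. If $2\le s_1\le s_2$, the exponent of $k$ is at most $s_1-1$. Then $T\le Cm^{2s-2-s_1}\le Cm^{2s-4}$, which also suffices.
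\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

The task is to separate the integrand from the net. No site in $S_u$ contains the node $*$. The function $\nu_\kappa\circ\pi$ is the level $\kappa$ component of $F\circ\pi$. Expanding it in the Haar basis gives
\[
y_\tau=\sum_{\mathbf c}\Theta_{\tau,\mathbf c}\,G(\tau,\mathbf c),\qquad\Theta_{\tau,\mathbf c}=\sigma^{-1}b^{(|\kappa|-m)/2}\int(F\circ\pi)\,\psi_{\tau,\mathbf c}.
\]
Here $\kappa=\kappa(\tau)=(\xi,\eta)$, and $G(\tau,\mathbf c)$ is the corresponding entry of $G_{\xi\eta}$. The support of $\psi_{\tau,\mathbf c}$ has measure $b^{s-|\kappa|}$. So Lemma \ref{lem:sup} and Theorem \ref{thm:var} give $|\Theta_{\tau,\mathbf c}|\le Cm^{-(s-1)/2}\omega(\kappa)$.

Consider $\E\prod_{q=1}^4\Theta_{\tau^q,\mathbf c^q}$ for a quadruple in $S_u$. Its levels are $(\xi,\eta)$, $(\xi,\eta')$, $(\xi',\eta)$ and $(\xi',\eta')$. Let $v,v'$ be the two incomparable nodes in coordinate $j$, and let $\lambda_j$ be the length of their longest common prefix.

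Compose $\pi_j$ with a fixed permutation of the digit that follows $v$. This preserves the law of $\pi_j$, transforms $(\psi_{v,c})_c$ orthogonally, and fixes each $\psi_{v',c}$. A linear map on the mean-zero functions on $\Z_b$ that commutes with all permutations is a scalar. So the expectation, viewed as a matrix in the two indices $c$ attached to $v$, is a multiple of the identity. The same holds at each of the $2s$ nodes. The expectation thus equals a number $K$ if the indices agree along every pair, and zero otherwise.

The number $K$ depends only on the levels and on $\lambda$. Indeed, any pair of incomparable words can be carried to any other pair with the same lengths and the same $\lambda_j$ by a tree automorphism that leaves the digits after these words unchanged. Moreover $|K|\le Cm^{2-2s}\prod_q\omega(\kappa(\tau^q))$.

For words of length greater than $\lambda_j$, the indicator that their common prefix has length exactly $\lambda_j$ is
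\[
1\{\text{the first $\lambda_j$ digits agree}\}-1\{\text{the first $\lambda_j+1$ digits agree}\}.
\]
Multiply out over $j$. Each resulting condition says that all four sites lie in a common box of a given depth. For fixed levels and a fixed box $R$, the sum of the products of four entries is the inner product that appears in $T$, with each matrix restricted to the Haar functions supported in $R$. Therefore
\begin{equation}\label{eq:SR}
|S_u|\le Cm^{2-2s}\sum_{\lambda\in\{0,\dots,2m\}^s}\ \sum_{R\text{ of depth }\lambda}T_R,
\end{equation}
where $T_R$ is defined like $T$ from these restricted matrices and from levels greater than $\lambda$.

Let $|\lambda|\le m/2$. Deleting the prescribed digits from the points in $R$ leaves a $(t,m-|\lambda|,s)$-net. The restricted matrices are $b^{-|\lambda|/2}$ times the matrices of this smaller net. The weights are the same, because $|\kappa|-m$ is unchanged. Since $m^{2s-2}\rho_s(m)$ increases with $m$, Lemma \ref{lem:bessel} gives
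\[
T_R\le Cb^{-2|\lambda|}m^{2s-2}\rho_s(m).
\]
There are $b^{|\lambda|}$ boxes of depth $\lambda$, and $\sum_\lambda b^{-|\lambda|}<\infty$. These terms contribute $O(\rho_s(m))$ to \eqref{eq:SR}.

Let $|\lambda|>m/2$. Each restricted matrix with nonzero weight has squared Hilbert--Schmidt norm at most $Cn_R/n$. By \eqref{eq:box}, $\sum_R(n_R/n)^2\le Cn^{-1/2}$. The sum of the weights and the number of $\lambda$ are polynomial in $m$, so these terms contribute $O(n^{-1/4})$. This proves the lemma. \qed

\end{document}
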